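\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PR}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Tr}{\mathrm{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{ques}{Question}
\newtheorem{definition}{Definition}

\title{Some list-recoverable codes and optimal extractors\\ have no near-optimal rate puncturings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudra and Wootters used random puncturing to obtain list-decodable codes of near-optimal rate, and asked what their argument implies for extractors and expanders. It is now known that a strong extractor with $N$ inputs and $q$ outputs survives restriction to about $q\log N$ random seeds. A random function needs only $O(\log N)$ seeds. We show that the extra factor of $q$ is necessary up to $q^{o(1)}$, no matter how the seeds are chosen.

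For fixed $\gamma,\eps>0$, all large $q$, and arbitrarily large $N$, we construct a nonlinear $q$-ary code that is a strong extractor with optimal entropy loss, a lossless expander, and list recoverable from input lists of size $\ell=\eps q$ with output lists of size $O_\eps(\ell)$. \emph{Every} puncturing of it to at most $q^{1-\gamma}\log N$ coordinates loses all three properties. In a second nonlinear construction, the output list size of the original code is independent of $N$, while that of every such puncturing, at error fraction $\eps$, grows with $N$. Thus, for bounded output lists and a positive fraction of errors, the best rate that puncturing can guarantee for a general list-recoverable code is $\ell^{-1+o(1)}$.
\end{abstract}

\section{Introduction}

In list recovery, a decoder receives a set of $\ell$ candidate symbols for each coordinate, and must find all messages whose encodings use a candidate in many coordinates. The case $\ell=1$ is list decoding. When $\ell$ is large, list-recoverable codes are close relatives of two other basic pseudorandom objects, strong extractors and unbalanced expanders~\cite{Vad12}. In this correspondence a coordinate of the code is a seed of the extractor, and the block length is the degree of the expander.

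For all three objects the difficulty is to make the block length small. With $N$ messages and constant error, a random code needs $O(\log N)$ coordinates, whatever the value of $\ell$. It is much easier to find good codes that are very long. This suggests starting with a long code and \emph{puncturing} it, that is, discarding most of its coordinates.

\paragraph{Puncturing a general code.}
Rudra and Wootters~\cite{RW14}, building on~\cite{Woo13}, showed that this works for list decoding. Their main theorem compares a randomly punctured linear code with the original, and it costs only polylogarithmic factors in the rate. They noted that their results extend to list recovery, and they ended by asking about the consequences for extractors and expanders.

Chen and Zuckerman~\cite{CZ18} carried the chaining argument of~\cite{RW14} over to extractors. They proved that any strong extractor with $N$ inputs, $q$ outputs and error $\eps$ has error at most $3\eps$ on $\widetilde O(q\eps^{-2}\log N)$ random seeds. The corresponding bound for list recovery is about $\ell\log N$ coordinates (Proposition~\ref{prop:upper} below). These bounds are nearly optimal for constant $q$ and $\ell$, but they are exponential in the number of extracted bits. For extractors that are not strong, some dependence on $q$ is trivially needed, because the output may be the seed itself. That example says nothing about strong extractors or codes.

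\begin{ques}\label{q:main}
Does every good strong extractor, lossless expander or list-recoverable code have a good puncturing of length $\mathrm{polylog}(q)\cdot\log N$? Does it at least have one of length $q^{0.99}\log N$?
\end{ques}

\paragraph{Puncturing a code of large distance.}
More is known when the original code has large distance; see for example~\cite{FKS22,GM22}. For list recovery, Lund and Potukuchi~\cite{LP20} showed that if the relative distance is $1-c/\ell$ for a small constant $c$, then $O(\sqrt\ell\log N)$ random coordinates give output lists of size $2\ell$ at a small constant fraction of errors. So the factor $\ell$ can sometimes be beaten. They also observed that their argument gains nothing from allowing longer output lists. Many applications need only that the output list size be independent of $N$, which leads to a weaker question.

\begin{ques}\label{q:lists}
Can the factor $\ell$ be improved polynomially for every list-recoverable code, if the output list size is allowed to grow to an arbitrarily large constant?
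\end{ques}

\paragraph{Our Results.}
We answer both questions in the negative. Fix $\gamma,\eps>0$ and let $q$ be large. Theorem~\ref{thm:optimal} gives codes with arbitrarily many messages that satisfy both conclusions of the leftover hash lemma: they extract from every set of $q/\eps^2$ messages, and they are nearly injective on every set of at most $\eps q$ messages. Yet every puncturing of length at most $q^{1-\gamma}\log N$ has extraction error at least $1-2\eps$ and expansion at most $2\eps$. This shows that the dependence on $q$ in the theorem of Chen and Zuckerman is optimal up to $q^{o(1)}$.

Theorem~\ref{thm:unbounded} answers Question~\ref{q:lists}. It gives codes that are list recoverable from a $1-3\eps$ fraction of errors, with $\ell=\eps q$ and with output list size independent of $N$. Every puncturing of length at most $q^{1-\gamma}\log N$ has output lists of size $(\log N)^{\Omega(1/\log q)}$, already at an $\eps$ fraction of errors.

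To our knowledge, no lower bound of the form $q^{\Omega(1)}\log N$ was known for these problems, even for random puncturings.

\paragraph{Relationship to positive results.}
Our codes are nonlinear and do not have the distance required in~\cite{LP20}, so there is no conflict with the results above. Rather, Theorem~\ref{thm:optimal} shows that the distance hypothesis of~\cite{LP20} cannot be replaced by the list recoverability that it implies. In our examples $\log N$ is much larger than $q$, as is usual for codes over a fixed alphabet. Our lower bounds need a positive fraction of errors, and say nothing about zero-error list recovery.

\subsection{Approach and Organization}
Each coordinate of our code carries some parity bits. If enough of them agree with a certain large database, then a set of messages defined by that database has unusually low entropy in that coordinate. A locally decodable code lets the database be $q^{1-\gamma}$ times longer than a message, so it can be fitted to $q^{1-\gamma}\log N$ coordinates. Most of the work goes into ensuring that the unpunctured code has no bad set of any kind.

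Section~\ref{sec:prelim} contains definitions and Section~\ref{sec:overview} an overview. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:reduction} reduces them to the existence of certain configurations of subspaces, which are constructed in Section~\ref{sec:schemes}. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

A \textbf{code} is a map $c:\cM\to[q]^n$, where $\cM$ is a set of $N$ messages. Its \textbf{rate} is $\log N/(n\log q)$. A \textbf{puncturing} is the restriction of $c$ to a nonempty set of coordinates. As in~\cite{RW14}, lists are sets of messages. The code is $(\rho,\ell,L)$-\textbf{list recoverable} if, for all sets $S_1,\dots,S_n$ of size at most $\ell$, at most $L$ messages $x$ satisfy $c(x)_j\in S_j$ for at least $(1-\rho)n$ indices $j$.

A \textbf{hash family} is a random function $h$ from $\cM$ to a finite alphabet. We view a code as a hash family by choosing a uniformly random coordinate. Conversely, $n$ independent copies of a hash family form a code, which we call a \textbf{sample of length} $n$. For nonempty $\Lambda\subseteq\cM$, let $h[\Lambda]$ be the distribution of $h(X)$ when $h$ is fixed and $X$ is uniform in $\Lambda$.

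A hash family with alphabet $[q]$ is an $(L,\eps)$-\textbf{extractor} if, whenever $|\Lambda|\ge L$, the expected total variation distance between $h[\Lambda]$ and the uniform distribution is at most $\eps$. By convexity it suffices to check $|\Lambda|=L$. This is the usual notion of a strong extractor for min-entropy $\log L$. The family is a $(K,\eps)$-\textbf{lossless expander} if $\EE|h(\Lambda)|\ge(1-\eps)|\Lambda|$ whenever $|\Lambda|\le K$.

A code that is an $(L,\eps)$-extractor is $(1-3\eps,\eps q,L)$-list recoverable. Indeed, a larger list would give the sets $S_j$ average probability at least $3\eps$, while the uniform distribution gives them at most $\eps$.

\subsection{Notation}
We write $\log$ for the logarithm to base $2$, and $H$ for the binary entropy function. The constructions have two integer parameters: a constant $\nu\ge8$, with $Q=2^\nu$, and a parameter $d$ that tends to infinity. The notation $o(1)$ refers to $d\to\infty$ with $\nu$ and $\eps$ fixed, and is uniform in all other parameters. In the expressions $2^{O(d)}$ and $\nu^{O(d)}$ the implied constant is absolute, provided that $d$ is large enough in terms of $\nu$ and $\eps$.

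\section{Technical overview}\label{sec:overview}

The proof in~\cite{LP20} certifies that a puncturing is bad by exhibiting collisions among about $\sqrt\ell$ codewords. To get past $\sqrt\ell$, we look for a loss of entropy that collision counts do not detect. Let $\by\in\F_2^Q$ be random, and consider the entropy of a randomly chosen entry of $\by$. Conditioning $\by$ to have even weight does not change the distribution of any $Q-1$ entries. It does lower the expected entropy, by a constant $\kappa>0$. The idea of making a parity visible in this way comes from the visual secret sharing of Naor and Shamir~\cite{NS94}.

We take the entries of $\by$ to be masked additive shares of one bit of a database $A$. A message consists of a \emph{label} $\omega$ and a short string $a$. The bad list for $A$ has one message for each label, in which $a$ is the symbol at position $\omega$ of a locally decodable encoding of $A$. A coordinate partitions the labels into about $q$ cells, and each cell holds shares of the same $d$ database bits. If the parities of the masks match these bits, then all cells lose $\Omega(\kappa d)$ bits of entropy at once. Multiplicity codes~\cite{WY07,KSY14} allow $A$ to be $q^{1-\gamma}$ times longer than $a$, so one database can be fitted to $q^{1-\gamma}\log N$ random coordinates. Taking the union of many independent copies of the code then defeats \emph{all} puncturings of that length.

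The main obstacle is that the unpunctured code must also handle sets of messages that share a label and differ only in $a$. To separate these, a coordinate has to reveal a lot about $a$. To preserve the bad list, it may reveal only information that is common to an entire cell. We create such information by passing to a polynomial ring. The label $\omega$ knows the database on an ideal $I_\omega$, and so all the labels in a cell know it on the product of their ideals.

For Theorem~\ref{thm:optimal} the cells are small random sets, and a doubling argument shows that these products separate almost all messages. For Theorem~\ref{thm:unbounded} the cells have unbounded size, and we cannot afford to multiply all their ideals. There we use trace polynomials, as in the lower bound of Guruswami and Rudra~\cite{GR06}, to arrange that at many places an entire cell uses only two ideals.

\section{Main theorems}\label{sec:main}

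We begin with the upper bound to which our results should be compared. It is a routine consequence of Maurer's contraction inequality~\cite{Mau16}, and it recovers the bound of~\cite{CZ18} without the logarithmic factors. The proof is in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $h$ be a hash family on $N$ messages, and let $h_1,\dots,h_n$ be a sample. Let $F$ map probability vectors to $[0,1]$ and be $\lambda$-Lipschitz in the Euclidean norm. For $\delta>0$, with probability at least $1-e^{-2\delta^2n}$, every nonempty $\Lambda$ satisfies
\[ \frac1n\sum_{j=1}^nF(h_j[\Lambda])\le\EE F(h[\Lambda])+4\lambda\sqrt{\frac{\ln N}{n}}+\delta. \]
\end{proposition}

Taking $F$ to be the distance from uniform, we see that a sample of length $O(q\eps^{-2}\log N)$ from an $(L,\eps)$-extractor is likely to be an $(L,2\eps)$-extractor. Similarly, the sum of the $\ell$ largest entries is $\sqrt\ell$-Lipschitz. Hence a sample of length $O(\ell\eps^{-2}\log N)$ from a $(\rho,\ell,L)$-list-recoverable code is likely to be $(\rho-2\eps,\ell,L/\eps)$-list recoverable.

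Our first theorem shows that these lengths are nearly optimal, even for codes with the best possible list size.

\begin{theorem}\label{thm:optimal}
For every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Let $0<\beta<1-\gamma$ and $0<\eps<1/4$, and let $q$ be sufficiently large. Then for arbitrarily large $N$ there is a $q$-ary code with $N$ messages and length $O(q\eps^{-2}\log N)$ such that:
\begin{enumerate}
\item the code is a $(\lceil q/\eps^2\rceil,\eps)$-extractor and an $(\eps q,\eps)$-lossless expander;
\item no puncturing of length at most $q^{1-\beta-\gamma}\log N$ is $(\eps,q^{1-\eta},q^{1+\beta})$-list recoverable.
\end{enumerate}
\end{theorem}

In the second theorem the original code has a larger constant list size, and its puncturings have unbounded lists.

\begin{theorem}\label{thm:unbounded}
For every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Let $0<\eps<1/4$, and let $q$ be sufficiently large. Then there is $L=L(\gamma,\eps,q)$ and, for arbitrarily large $N$, a $q$-ary code with $N$ messages and length $O(q\eps^{-2}\log N)$ such that:
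\begin{enumerate}
\item the code is an $(L,\eps)$-extractor;
\item no puncturing of length at most $q^{1-\gamma}\log N$ is $\bigl(\eps,q^{1-\eta},(\log N)^{1/(2\log q)}\bigr)$-list recoverable.
\end{enumerate}
\end{theorem}

\subsection{Consequences for codes, extractors and expanders}

\begin{cor}[List recovery]
Fix $\gamma\in(0,1)$ and $0<\eps<1/4$. For every large $\ell$ there is $L$ such that, for every $L'$, some $(1-3\eps,\ell,L)$-list-recoverable code over an alphabet of size $\lceil\ell/\eps\rceil$ has no $(\eps,\ell,L')$-list-recoverable puncturing of rate at least $\ell^{-1+\gamma}$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:unbounded} with $q=\lceil\ell/\eps\rceil$ and $N$ large, and note that $q^{1-\eta}\le\ell\le\eps q$.
\end{proof}

Over such an alphabet, Proposition~\ref{prop:upper} always provides rate $\Omega_\eps(1/(\ell\log\ell))$. So the exponent $-1$ is exact.

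\begin{cor}[Extractors and expanders]
Consider any puncturing of length at most $q^{1-\beta-\gamma}\log N$ of a code from Theorem~\ref{thm:optimal}. It has extraction error at least $1-2\eps$ on some set of more than $q^{1+\beta}$ messages. Moreover, some set $\Lambda$ of $\lfloor\eps q\rfloor$ messages takes, on average over the coordinates, at most $2\eps|\Lambda|$ distinct values.
\end{cor}
\begin{proof}
Take the list provided by item 2. Its error is at least $1-\eps-q^{-\eta}$. Any subset $\Lambda$ of it takes at most $q^{1-\eta}+\eps|\Lambda|$ values on average.
\end{proof}

In terms of seed length, restricting the seeds of a general strong extractor cannot achieve $\log\log N+(1-\gamma)\log q$ bits. A random function achieves $\log\log N+O_\eps(1)$. The entropy loss $2\log(1/\eps)$ of the extractor in Theorem~\ref{thm:optimal} is optimal up to an additive constant~\cite{RT00}.

\section{Proof of Theorems \ref{thm:optimal} and \ref{thm:unbounded}: reduction to sharing schemes}\label{sec:reduction}

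\subsection{Sharing schemes}

For uniform $\by\in\F_2^Q$, with Hamming weight $|\by|$, define $\theta$ and $\kappa$ by
\[ \theta=\EE\, H(|\by|/Q),\qquad \theta-\kappa=\EE\bigl[H(|\by|/Q)\bigm| |\by|\text{ is even}\bigr]. \]
Then $-2^Q\kappa=\sum_i(-1)^i\binom Qi H(i/Q)$. Since $Q$ is even, this sum is a $Q$-th forward difference of $H$, so it equals $Q^{-Q}H^{(Q)}(\xi)$ for some $\xi\in(0,1)$. We have $H^{(Q)}(\xi)=-(Q-2)!\,(\xi^{1-Q}+(1-\xi)^{1-Q})/\ln2<0$. Therefore $0<\kappa\le\theta\le1$.

\begin{definition}
A \emph{sharing scheme} consists of a finite set $\Omega$ of labels, a finite $\F_2$-vector space $E$, subspaces $V_\omega\subseteq E$ for $\omega\in\Omega$, and a random triple $(\pi,t,B)$. Here $\pi:\Omega\to[T]$ and $t:\Omega\to\F_Q$ are maps, and $B\subseteq E$ is a subspace. The fibers of $\pi$ are called cells. Put
\[ V^w=\bigcap_{\pi(\omega)=w}V_\omega,\qquad V^{w,\tau}=\bigcap_{\pi(\omega)=w,\ t(\omega)=\tau}V_\omega, \]
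where an empty intersection is $E$. We require the following.
\begin{itemize}
\item[(S1)] If $\omega\ne\omega'$, then $\PR{\pi(\omega)=\pi(\omega')}\le1/T$. Conditioned on any $\pi$ with $\pi(\omega)=\pi(\omega')$, the probability that $t(\omega)=t(\omega')$ is at most $1/Q$.
\item[(S2)] Always $B\subseteq\sum_{\tau\in\F_Q}V^{w,\tau}$ for every $w\in[T]$.
\item[(S3)] $\PR{B\subseteq W}\le\dim W/\dim E$ for every subspace $W\subseteq E$.
\end{itemize}
The \emph{width} of the scheme is $\max_\omega\dim V_\omega$. Its \emph{gain} is $\dim E$ divided by the width.
\end{definition}

A scheme defines a hash family $h$. The messages are the pairs $(\omega,a)$, where $\omega\in\Omega$ and $a=(a_1,\dots,a_d):V_\omega\to\F_2^d$ is linear. To draw $h$, first draw $\pi$. Then, independently for $i=1,\dots,d$:
\begin{itemize}
\item Draw $(t_i,B_i)$ from the distribution of $(t,B)$ given $\pi$, and draw $b_i\in B_i$ uniformly. Using (S2) and a fixed rule, write $b_i=\sum_\tau b_{i,w,\tau}$ for each $w$, with $b_{i,w,\tau}\in V^{w,\tau}$.
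\item Draw a uniform bit $\sigma_i$. For each $w$, independently draw a mask $\mu_{i,w}:\F_Q\to\F_2$ that is uniform subject to $\sum_\tau\mu_{i,w}(\tau)=\sigma_i$.
\end{itemize}
With $w=\pi(\omega)$, set
\begin{equation}\label{eq:hash}
h(\omega,a)=\Bigl(w,\ \ a|_{V^w},\ \ \bigl(a_i(b_{i,w,t_i(\omega)})+\mu_{i,w}(t_i(\omega))\bigr)_{i=1}^d\Bigr).
\end{equation}
We call $(w,a|_{V^w})$ the \emph{head} and the remaining $d$ bits the \emph{tail}. The head of a message depends on the randomness only through $\pi$.

The argument rests on the gap between the two quantities
\[ \ell_0=T\,2^{(\theta-\kappa/8)d}\qquad\text{and}\qquad M=\frac{T\,2^{(\theta-\kappa/16)d}}{2d}. \]
Note that $M\ge T$ for large $d$. A short sample confines a long list to about $\ell_0$ values in each coordinate.

\begin{lemma}\label{lem:bad}
Let $h_1,\dots,h_n$ be a sample from \eqref{eq:hash}, where $1\le n\le(\dim E)/d$. With probability $1-o(1)$, there are sets $S_j$ of size at most $\ell_0$ such that at least $|\Omega|/2$ messages $x$ satisfy $h_j(x)\in S_j$ for at least $(1-\eps)n$ indices $j$.
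\end{lemma}

On the other hand, we want the full family to spread sets of messages over about $M$ values.

\begin{definition}
A set $\Lambda$ of messages is \emph{$\delta$-spread} if there are subsets $\Lambda_h\subseteq\Lambda$ with $\EE|\Lambda_h|\ge(1-\delta)|\Lambda|$ such that $h$ takes no value more than $\max\{1,|\Lambda|/M\}$ times on $\Lambda_h$.
\end{definition}

\begin{theorem}\label{thm:schemes}
Fix $\nu\ge8$ and let $d$ be large.
\begin{itemize}
\item[(i)] Let $T=Q^{d-1}$, and let $p$ be a positive multiple of $Q$. There are sharing schemes with $|\Omega|=pT$, arbitrarily large width, and gain at least $Q^d\nu^{-O(d)}/p$, in which every set of at most $M$ messages is $o(1)$-spread.
\item[(ii)] Let $T=Q^{d+\lceil3d/\nu\rceil}$. There are $L_0$ and $C$, depending only on $\nu$ and $d$, such that for every $k$ coprime to $\nu$ there is a sharing scheme with $|\Omega|=2^k$, width between $k$ and $Ck2^{\nu dk}$, and gain at least $Q^d\nu^{-O(d)}$, in which every set of at least $L_0$ messages is $o(1)$-spread.
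\end{itemize}
\end{theorem}

We prove Lemma~\ref{lem:bad} in Section~\ref{sec:bad} and Theorem~\ref{thm:schemes} in Section~\ref{sec:schemes}. First we deduce the main theorems.

\subsection{Proof of Theorems \ref{thm:optimal} and \ref{thm:unbounded} from Theorem \ref{thm:schemes}}

\paragraph{Parameters.}
We use part (i) for Theorem~\ref{thm:optimal} and part (ii) for Theorem~\ref{thm:unbounded}. In the second case put $\beta=0$. The constant $\nu$ will depend only on $\gamma$. Let $d$ be the least positive integer with $M\ge\lceil q/\eps^2\rceil$. Increasing $d$ by one multiplies $M$ by at most $2Q^2$, so $q\le M=O_{\nu,\eps}(q)$. For large $q$ it follows that
\[ Q^d\le q\le(16Q)^d,\qquad \ell_0=2dM2^{-\kappa d/16}\le q^{1-\eta},\qquad\text{where }\eta=\frac{\kappa}{32(\nu+4)}. \]

In case (i), let $p$ be the least multiple of $Q$ with $pT>2q^{1+\beta}$, so that $p\le q^\beta2^{O(d)}$. Put $L=\lceil q/\eps^2\rceil$. In case (ii), put $L=\lceil L_0M\rceil$, where we may assume $L_0\ge1$. In both cases $L\ge q/\eps^2$, and
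\begin{equation}\label{eq:range}
\text{every set $\Lambda$ with $L/M<|\Lambda|\le L$ is $o(1)$-spread.}
\end{equation}

Take a scheme whose width $v$ is large, and in particular at least $\log|\Omega|$. Let $\cM_0$ be its set of messages, and put $N_0=|\cM_0|$ and $N=N_0^2$. Then $\log N\le4dv$, so the bound on the gain gives
\begin{equation}\label{eq:length}
\frac{\dim E}{d}\ge q^{1-\beta}\nu^{-O(d)}\log N\ge q^{1-\beta-\gamma}\log N.
\end{equation}
The last step holds for $\nu$ large in terms of $\gamma$, because $q\ge2^{\nu d}$.

\paragraph{The code.}
Let $h^{(1)},\dots,h^{(N_0)}$ be independent copies of \eqref{eq:hash}, and let $g$ be an independent uniformly random function with values in $[q]$. Define a hash family on $[N_0]\times\cM_0$ by
\[ h^*(i,x)=g\bigl(i,h^{(i)}(x)\bigr). \]
Our code is a sample from $h^*$ of length $n_1=\lceil256q\eps^{-2}\ln N\rceil$. We show that it has the required properties with probability tending to $1$ as $N_0\to\infty$.

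\paragraph{Item 1.}
Let $\Lambda\subseteq[N_0]\times\cM_0$ have size at most $L$, and split it into parts according to $i$. Keep the parts of size at most $L/M$ whole, and apply \eqref{eq:range} to the others. This gives a subset $\Lambda'$ of expected size $(1-o(1))|\Lambda|$, independent of $g$, on which no pair $(i,h^{(i)}(x))$ occurs more than $\max\{1,L/M\}$ times.

Suppose $|\Lambda|=L$, and give each message mass $1/L$. Each pair receives mass at most $\max\{1/L,1/M\}\le\eps^2/q$ from $\Lambda'$. Hence the variances, over $g$, of the masses that $\Lambda'$ gives to the $q$ symbols sum to at most $\eps^2/q$. By Cauchy--Schwarz, the expected distance of $h^*[\Lambda]$ from uniform is at most $\eps/2+o(1)$.

In case (i), suppose instead that $|\Lambda|\le\eps q$. Since $L\le M$, the pairs are distinct on $\Lambda'$. The map $g$ creates at most $|\Lambda|^2/(2q)\le\eps|\Lambda|/2$ collisions in expectation. Thus $\EE|h^*(\Lambda)|\ge(1-\eps/2-o(1))|\Lambda|$.

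Now apply Proposition~\ref{prop:upper} with $\lambda=\sqrt q$ and $\delta=\eps/8$. We apply it to the distance from uniform and, in case (i), to the functions $F_K(\mathbf p)=1-\sum_\alpha\min\{\mathbf p_\alpha,1/K\}$ for integers $1\le K\le\eps q$. If $|\Lambda|=K$, then $F_K(h^*[\Lambda])=1-|h^*(\Lambda)|/K$. Each error grows by at most $3\eps/8$, which proves item 1.

\paragraph{Item 2.}
Fix a nonempty $J\subseteq[n_1]$ with $|J|\le(\dim E)/d$. For each $i$, the functions $(h^{(i)}_j)_{j\in J}$ form a sample from \eqref{eq:hash}, and these $N_0$ samples are independent. Each satisfies the conclusion of Lemma~\ref{lem:bad} with probability at least $1/2$. So with probability at least $1-2^{n_1-N_0}$, every such $J$ has an index $i$ for which the conclusion holds. This probability tends to $1$, since $n_1=O_{q,\eps}(\log N_0)$.

The sets $g_j(\{i\}\times S_j)$ have size at most $q^{1-\eta}$, and at least $|\Omega|/2$ messages agree with them on a $1-\eps$ fraction of $J$. In case (i), $|\Omega|/2>q^{1+\beta}$. In case (ii), we have $\log N\le4dCk2^{\nu dk}$ and $\nu d\le\log q$, so $|\Omega|/2=2^{k-1}>(\log N)^{1/(2\log q)}$ for large $k$. Together with \eqref{eq:length}, this proves both theorems. \qed

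\subsection{Proof of Lemma \ref{lem:bad}: fitting a database to a sample}\label{sec:bad}

Give the random choices in $h_j$ an additional index $j$. Let $W_{j,i}$ be the span of $\{b_{j',i}:j'<j\}$, and call $(j,i)$ \emph{fresh} if $b_{j,i}\notin W_{j,i}$.

Fix $j$ and condition on $h_1,\dots,h_{j-1}$. By (S3), each event $B_{j,i}\subseteq W_{j,i}$ has probability at most $1/d$. By Markov's inequality, with probability at least $1-2/d$ at most $d/2$ of these events occur. Given the subspaces $B_{j,i}$, each of the other pairs $(j,i)$ is fresh independently with probability at least $1/2$. So with probability $1-o(1)$, at least $d/5$ of the pairs $(j,i)$ are fresh.

For each $i$, the vectors $b_{j,i}$ with $(j,i)$ fresh are linearly independent. Choose a linear map $A_i:E\to\F_2$ with $A_i(b_{j,i})=\sigma_{j,i}$ for all of them, by a rule that uses only these vectors and bits. Put $A=(A_1,\dots,A_d)$, and consider the messages $x_\omega=(\omega,A|_{V_\omega})$. Define $\by_{j,i,w}:\F_Q\to\F_2$ by
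\[ \by_{j,i,w}(\tau)=A_i(b_{j,i,w,\tau})+\mu_{j,i,w}(\tau). \]
If $\pi_j(\omega)=w$, then the head of $h_j(x_\omega)$ is $(w,A|_{V^w})$, and its $i$-th tail bit is $\by_{j,i,w}(t_{j,i}(\omega))$.

Let $P_{j,i,w}$ be the distribution of a uniformly chosen entry of $\by_{j,i,w}$. Let $S_j$ consist of the symbols $(w,A|_{V^w},(z_1,\dots,z_d))$ such that $w\in[T]$ and
\[ \prod_{i=1}^dP_{j,i,w}(z_i)\ge2^{-(\theta-\kappa/8)d}. \]
Then $|S_j|\le\ell_0$.

Fix $j$ and $\omega$. Condition on all the random choices except the masks and the bits $\sigma$ of pairs that are not fresh. This determines $A$ and $w=\pi_j(\omega)$. The parity of $\by_{j,i,w}$ is $A_i(b_{j,i})+\sigma_{j,i}$. Thus the $d$ vectors $\by_{j,i,w}$ are independent. Each is uniform among the even vectors if $(j,i)$ is fresh, and uniform among all vectors otherwise. It follows that the variables
\[ -\log P_{j,i,w}\bigl(\by_{j,i,w}(t_{j,i}(\omega))\bigr),\qquad i=1,\dots,d, \]
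are independent and lie in $[0,\log Q]$. By symmetry among the $Q$ entries, their means are $\theta-\kappa$ in the fresh case and $\theta$ otherwise. If at least $d/5$ pairs are fresh, Hoeffding's inequality shows that their sum is at most $(\theta-\kappa/8)d$ with probability $1-o(1)$.

We conclude that $\PR{h_j(x_\omega)\notin S_j}=o(1)$ for every $j$ and $\omega$. By Markov's inequality, with probability $1-o(1)$ this happens for at most an $\eps/2$ fraction of the pairs $(j,\omega)$. In that case at least half of the messages $x_\omega$ have the stated agreement. \qed

\section{Proof of Theorem \ref{thm:schemes}: constructing the schemes}\label{sec:schemes}

\subsection{Messages with different labels}

In any sharing scheme, the tail takes care of messages with different labels.

\begin{lemma}\label{lem:tail}
Let $\Lambda$ be a set of messages. Suppose that $\Lambda'\subseteq\Lambda$ depends only on $\pi$, satisfies $\EE|\Lambda'|\ge(1-\delta)|\Lambda|$, and contains no two messages that have both the same label and the same head. Then $\Lambda$ is $(\delta+o(1))$-spread.
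\end{lemma}

\begin{proof}
Fix $\pi$ and a set $G$ of messages with the same head and distinct labels, and let $X\in G$ be uniform. Let $G_i$ be the set of members of $G$ that agree with $X$ in the first $i$ tail bits. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:split}
|G_d|\le\max\bigl\{1,\ |G|\,2^{-(\theta-\kappa/16)d}\bigr\}.
\end{equation}

Put $\xi_i=\log(|G_{i-1}|/|G_i|)$. Condition on the first $i-1$ rounds of choices and on $G_{i-1}$. Then $X$ is uniform in $G_{i-1}$. The conditional mean of $\xi_i$ is the expected entropy of the $i$-th tail bit on $G_{i-1}$. Its conditional second moment is at most $2\max_{0<z\le1}z\log^2z<3$.

To bound the mean, fix $t_i$ and $b_i$. Let $\mathbf p$ be the distribution of the value of $t_i$ at the label of $X$. Let $\mathbf z\in\F_2^Q$ be a random vector, independent of the mask, whose entry $\tau$ is distributed as the unmasked bit of $X$ given that this value is $\tau$. (The entry is arbitrary if $\mathbf p_\tau=0$.) For a fixed mask $\mu$, the tail bit is $1$ with probability $\EE_{\mathbf z}\langle\mathbf p,\mathbf z+\mu\rangle$, where $\mathbf z+\mu\in\F_2^Q$ is read as a real zero-one vector. The mask of a single cell is uniform in $\F_2^Q$, because $\sigma_i$ is uniform. By concavity, the expected entropy is therefore at least $\EE H(\langle\mathbf p,\by\rangle)$, with $\by$ uniform.

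By (S1), the expected squared Euclidean distance from $\mathbf p$ to the uniform distribution is at most $1/|G_{i-1}|$. Since $H$ is uniformly continuous, there is $g_0=g_0(\nu)$ such that the conditional mean of $\xi_i$ is at least $\theta-\kappa/64$ whenever $|G_{i-1}|\ge g_0$.

Replace $\xi_i$ by $\theta$ when $|G_{i-1}|<g_0$, and let $d'=\lceil(1-\kappa/32)d\rceil$. By Chebyshev's inequality for martingales, with probability $1-o(1)$,
\[ \sum_{i\le d'}\xi_i\ge(\theta-\kappa/32)d'\ge(\theta-\kappa/16)d. \]
Then either \eqref{eq:split} holds or $|G_{d'}|<g_0$. Each of the remaining $d-d'$ rounds separates two given members of $G$ with probability at least $\frac12(1-1/Q)$. So in the second case $|G_d|=1$ with probability $1-o(1)$. This proves the claim.

Now let $X$ be uniform in $\Lambda$. If $X\in\Lambda'$, let $G$ be the set of members of $\Lambda'$ with the same head as $X$. The other members of $G$ have different labels in the same cell. By (S1) and Markov's inequality, outside an event of probability $1/d$,
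\[ |G|\le1+d|\Lambda|/T\le2d\max\{M,|\Lambda|\}/T. \]
Then \eqref{eq:split} gives $|G_d|\le\max\{1,|\Lambda|/M\}$. Take $\Lambda_h$ to be the set of $X\in\Lambda'$ for which this last bound holds.
\end{proof}

\subsection{Algebraic ingredients}

Both constructions start from the following variant of a multiplicity code~\cite{WY07,KSY14}. Let $r=\lfloor Q/(4\nu)\rfloor$. Let $\cA$ be the space of homogeneous polynomials of degree $\Delta$ in $d$ variables over $\F_Q$, with degree less than $r$ in each variable. Choose $\Delta<dr$ to maximize $D=\dim\cA$. Then
\[ Q^d\nu^{-O(d)}\le r^d/(dr)\le D\le(Q/8)^d. \]
Let $P=\cA^*$ be the dual space. For $v\in\F_Q^d$, let $\lambda_\alpha(v)\in P$ be the functional that takes the Hasse derivative with multi-index $\alpha$ at $v$. Let $J_v$ be the span of the $\lambda_\alpha(v)$ with $|\alpha|<d$. There are at most $4^d$ such $\alpha$, and each $\lambda_\alpha(v)$ is a polynomial in $v$ of degree less than $r$ in each variable. For $x\in(\F_Q^\times)^d$, let $\delta_x\in P$ be evaluation at $x$.

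\begin{lemma}\label{lem:base}
\begin{itemize}
\item[(a)] $\delta_x\in\sum_{\tau\in\F_Q}J_{v+\tau x}$ for all $v$ and $x$.
\item[(b)] The functionals $\delta_x$ span $P$, and rescaling the variables permutes them transitively.
\item[(c)] For any extension field $\F$ of $\F_Q$, a nonzero linear functional on $P\otimes\F$ vanishes on $J_v$ for at most a $1/(4\nu)$ fraction of $v\in\F_Q^d$.
\end{itemize}
\end{lemma}
\begin{proof}
If $f\in\cA$ is annihilated by every $J_{v+\tau x}$, then the univariate polynomial $f(v+\tau x)$ has at least $Qd>\Delta$ zeros, counted with multiplicity. So its coefficient of $\tau^\Delta$, which is $f(x)$, is zero. This proves (a). Part (b) holds because $r\le Q-1$. For (c), a nonzero functional is a nonzero polynomial of degree $\Delta$ over $\F$. By the multiplicity Schwartz--Zippel lemma~\cite{DKSS13}, its multiplicities on $\F_Q^d$ sum to at most $\Delta Q^{d-1}$. Hence it has multiplicity at least $d$ on at most a $\Delta/(dQ)\le1/(4\nu)$ fraction of the points.
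\end{proof}

Condition (S3) will follow from symmetry.

\begin{lemma}\label{lem:transitive}
Suppose that subspaces $B_1,\dots,B_K$ span $E$, and that a finite group acts linearly on $E$ and permutes them transitively. Then a uniformly random $B_i$ satisfies (S3).
\end{lemma}
\begin{proof}
Let $c_i=\dim(B_1+\dots+B_i)-\dim(B_1+\dots+B_{i-1})$. The subspaces indexed by any set $I$ span a space of dimension at least $\sum_{i\in I}c_i$. Apply this to each translate of $I=\{i:B_i\subseteq W\}$ under the group, and average. This gives $\dim W\ge(|I|/K)\dim E$.
\end{proof}

Finally, let $\cR$ be a polynomial ring whose space of linear forms has dimension $D'$. We write $\mathfrak a_s$ for the degree-$s$ part of a homogeneous ideal $\mathfrak a$. We will use that
\begin{equation}\label{eq:ring}
\dim\cR_s\ge\frac{D'}{s}\dim\cR_{s-1},\qquad\text{and}\qquad
\mathfrak a_s=\mathfrak a_{s-1}\cR_1\ \text{ if $\mathfrak a$ is generated in degrees less than $s$.}
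\end{equation}
The spaces below are defined over extensions of $\F_2$, and are regarded as $\F_2$-spaces in the resulting scheme.

\subsection{Proof of part (i): small random cells}

\paragraph{The scheme.}
Let $|\Omega|=pT$ and let $k$ be large. Call a map \emph{balanced} if all points of its codomain have the same number of preimages. Let $\mathcal Z$ be the multiset containing $k$ copies of each balanced map $Z:\Omega\to\F_Q^d$. Put $P'=\bigoplus_{Z\in\mathcal Z}P$, $D'=\dim P'$ and $R=\lfloor D/4^d\rfloor$.

Choose subspaces $U'_\omega\subseteq P'$ of dimension at most $\lceil D'/R\rceil$, any $R$ of which span $P'$. To do so, let $\F$ be the extension of $\F_Q$ of degree $\lceil D'/R\rceil$. Take the $\F$-lines through $(1,z,\dots,z^{R-1})$ for $|\Omega|$ distinct elements $z\in\F$, and apply an $\F_Q$-linear surjection $\F^R\to P'$. Then put
\[ U_\omega=U'_\omega+\bigoplus_{Z\in\mathcal Z}J_{Z(\omega)},\qquad\text{so that}\quad\dim U_\omega\le3D'/R. \]
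Let $\cR$ be the polynomial ring with $\cR_1=P'$, and let $I_\omega$ be the ideal generated by $U_\omega$. Define
\[ s=d^2p,\qquad E=\cR_s,\qquad V_\omega=(I_\omega)_s. \]
By \eqref{eq:ring}, the gain is at least $R/(3s)\ge Q^d\nu^{-O(d)}/p$. The width tends to infinity with $k$.

Identify $[T]$ with the hyperplane $\{v\in\F_Q^d:v_d=0\}$. Let $\pi$ be a uniformly random balanced map. Let $t$ be uniform among the maps that are balanced on each cell, and let $x\in(\F_Q^\times)^d$ be uniform and independent. Let $Z\in\mathcal Z$ be a random copy of the map $\omega\mapsto\pi(\omega)+t(\omega)x$. Set $B=\delta_x\cR_{s-1}$, where $\delta_x$ is placed in the summand $Z$.

Condition (S1) is immediate, and (S2) follows from Lemma~\ref{lem:base}(a). For each fixed $x$, the element $Z$ is uniform in $\mathcal Z$. Permuting the summands and rescaling the variables acts transitively on the pairs $(Z,x)$. So (S3) follows from Lemmas~\ref{lem:base}(b) and~\ref{lem:transitive}.

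\paragraph{Messages with the same label.}
Fix $\omega$ and a set $S$ of at most $M$ linear maps $V_\omega\to\F_2^d$. Let $Y$ be the set of the other $p-1$ labels in the cell of $\omega$, and put $I_Y=\prod_{\omega'\in Y}I_{\omega'}$. The head of $(\omega,a)$ determines $a$ on $(I_\omega I_Y)_s$. Say that $a\in S$ \emph{collides} under $Y$ if another member of $S$ has the same restriction to this space. Let $\phi$ be the expected fraction of $S$ that collides. We show that $\phi=o(1)$. The doubling argument below is in the spirit of the lower bound for two-query linear locally decodable codes~\cite{GKST06}.

Take $d^2$ independent copies $Y_1,\dots,Y_{d^2}$ of $Y$. Write $a\sim_ia'$ if $a$ and $a'$ agree on $(I_\omega I_{Y_1}\cdots I_{Y_i})_s$. These equivalence relations become coarser as $i$ grows.

Suppose that a linear map is nonzero on $\mathfrak a_s$, where $\mathfrak a$ is generated in degrees less than $s$. Any $R$ of the spaces $U_{\omega'}$ span $\cR_1$. So by \eqref{eq:ring}, the map vanishes on $(\mathfrak aI_{\omega'})_s$ for fewer than $R$ labels $\omega'$. Reveal the labels of $Y_1,Y_2,\dots$ one at a time. There are fewer than $s$ of them, and each is uniform over at least $p(T-1)$ possibilities. Hence for fixed $a\ne a'$ and all $i\le d^2$,
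\begin{equation}\label{eq:survive}
\PR{a\sim_ia'}\le\phi_0:=\frac{d^2R}{T-1}=o(1).
\end{equation}

Group the members of $S$ by their restrictions to $(I_\omega I_{Y_i})_s$. In each group of size at least two, fix a cyclic order, and pair each member $a$ with its successor $a^+$. These ordered pairs depend only on $Y_i$, and their expected number is $\phi|S|$. Always $a\sim_ia^+$. By \eqref{eq:survive} and independence, the expected number of pairs with $a\not\sim_{i-1}a^+$ is at least $(\phi-\phi_0)|S|$.

For each such pair, the class of $a$ or the class of $a^+$ at least doubles in size at step $i$. Each member of $S$ lies in at most two pairs. Writing $[a]_i$ for the class of $a$ under $\sim_i$, we obtain
\[ |S|\log M\ \ge\ \EE\sum_{i=1}^{d^2}\sum_{a\in S}\log\frac{|[a]_i|}{|[a]_{i-1}|}\ \ge\ \frac{d^2(\phi-\phi_0)|S|}{2}. \]
Since $\log M\le(\nu+1)d$, it follows that $\phi=o(1)$.

Given a set $\Lambda$ of at most $M$ messages, apply this bound to each label, and let $\Lambda'$ be the set of messages that do not collide. Lemma~\ref{lem:tail} shows that $\Lambda$ is $o(1)$-spread. \qed

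\subsection{Proof of part (ii): cells of unbounded size}

\paragraph{The scheme.}
Let $\F=\F_{Q^k}$ and $\K=\F_{2^k}$, and let $\Tr:\F\to\F_Q$ be the trace. Since $k$ and $\nu$ are coprime, $\Tr(\K)\subseteq\F_2$, and every $\F_2$-basis of $\F_Q^d$ is a $\K$-basis of $\F^d$. Take $\Omega=\K$. For $y\in\F^d$ put
\[ v_\omega(y)=(\Tr(\omega y_1),\dots,\Tr(\omega y_d))\in\F_Q^d. \]
For $\psi\in\F$ and $x\in\F_Q^d$ we have
\begin{equation}\label{eq:shift}
v_\omega(y+\psi x)=v_\omega(y)+\Tr(\omega\psi)\,x.
\end{equation}

Let $\cR$ be the polynomial ring over $\F$ with $\cR_1=P\otimes\F$, and let $I_v$ be the ideal generated by $J_v$. Let $\cP$ be the space of polynomials in $d$ variables over $\F$ with degree less than $|\F|/4$ in each variable, and let $e_y\in\cP^*$ be evaluation at $y$. Define
\[ u=\nu d,\qquad s=u+1,\qquad E=\cP^*\otimes_\F\cR_s,\qquad V_\omega=\sum_{y\in\F^d}e_y\otimes(I_{v_\omega(y)})_s. \]

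Let $A$ be an $\F$-linear functional on $E$. Its restriction to $V_\omega$ is determined by the functions
\begin{equation}\label{eq:polys}
y\longmapsto A\bigl(e_y\otimes\lambda_\alpha(v_\omega(y))f\bigr),\qquad |\alpha|<d,\quad f\text{ a monomial of degree }s-1.
\end{equation}
The trace is a polynomial of degree $|\F|/Q$. So each function \eqref{eq:polys} is a polynomial of degree less than $|\F|/4+r|\F|/Q\le|\F|/2$ in each variable. Therefore $\dim_\F V_\omega\le4^d(|\F|/2)^d\dim\cR_{s-1}$. This gives the upper bound on the width, and the lower bound holds because $V_\omega$ is a nonzero $\F$-space. By \eqref{eq:ring}, the gain is at least $D/(8^ds)\ge Q^d\nu^{-O(d)}$.

Let $m=d+\lceil3d/\nu\rceil$ and identify $[T]$ with $\F_Q^m$. Draw $\zeta\in\F^m$, $\psi\in\F$ and $x\in(\F_Q^\times)^d$ uniformly and independently. Put $y=(\zeta_1,\dots,\zeta_d)+\psi x$, and set
\[ \pi(\omega)=(\Tr(\omega\zeta_i))_{i=1}^m,\qquad t(\omega)=\Tr(\omega\psi),\qquad B=e_y\otimes\delta_x\cR_{s-1}. \]
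Note that $\pi$ and $\zeta$ determine each other, since $\K$ spans $\F$ over $\F_Q$. Condition (S1) holds with equality. By \eqref{eq:shift}, a label with $\pi(\omega)=w$ and $t(\omega)=\tau$ has $v_\omega(y)=(w_1,\dots,w_d)+\tau x$. So (S2) follows from Lemma~\ref{lem:base}(a). The pair $(y,x)$ is uniform, the $e_y$ span $\cP^*$, and $\cP$ is invariant under translation. So (S3) follows from Lemmas~\ref{lem:base}(b) and~\ref{lem:transitive}.

\paragraph{Two sampling lemmas.}
We need the following facts, which are proved in Appendix~\ref{app:sampling}. The first is a standard spectral estimate. The second adapts the sampling argument used for tensor codes by Gopalan, Guruswami and Raghavendra~\cite{GGR11}.

\begin{lemma}\label{lem:sampler}
Let $G\in\F_Q^{d\times m}$ be a uniformly random matrix of rank $d$, independent of $\zeta$. Let $\mathcal H\subseteq\F^m$ have density $\alpha>0$. Then $\PR{\zeta\in\mathcal H\mid G\zeta=y}\ge\alpha/2$ for all but a $4Q^{d-m}/\alpha$ fraction of $y\in\F^d$.
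\end{lemma}

\begin{lemma}\label{lem:product}
Let $X=X_1\times\dots\times X_u$ be a finite product set, and assign to each axis-parallel line a list of at most $K$ functions on that line. Let $\delta>0$, and let $\mathcal F$ be a family of functions on $X$. Suppose that for each $f\in\mathcal F$ and each direction, the restriction of $f$ is listed on all but a $\delta$ fraction of the lines. If distinct members of $\mathcal F$ differ on at least a $12u\delta$ fraction of $X$, then $|\mathcal F|$ is bounded by a function of $u$, $K$ and $\delta$ alone.
\end{lemma}

\paragraph{Messages with the same label.}
Fix $\omega$. For a message $(\omega,a)$ and an ordered $\F_2$-basis $\bx=(x_1,\dots,x_u)$ of $\F_Q^d$, define a function $F^\bx_a$ on $\F^d$. Its value $F^\bx_a(y)$ is the restriction of $a$ to
\begin{equation}\label{eq:piece}
e_y\otimes(I_vI_{v+x_1}\cdots I_{v+x_u})_s,\qquad\text{where }v=v_\omega(y).
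\end{equation}
We first show that these functions separate messages, and that a head reveals them on many entire lines.

\begin{lemma}\label{lem:lines}
\begin{itemize}
\item[(a)] If $a\ne a'$, then $F^\bx_a(y)\ne F^\bx_{a'}(y)$ with probability at least $4^{-d}$ over uniform $\bx$ and $y$.
\item[(b)] Fix $\zeta$, and let $y=G\zeta$ for some $G\in\F_Q^{d\times m}$. Then for all $\bx$ and $i$, the head of $(\omega,a)$ determines $F_a^\bx$ on the line $y+\K x_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A nonzero component of $a-a'$ is the absolute trace of an $\F$-linear functional $A$ that is nonzero on $V_\omega$. The component and $A$ vanish on the same $\F$-subspaces of $V_\omega$. Extend $A$ to $E$. One of the polynomials \eqref{eq:polys} is nonzero, so $A$ is nonzero on $e_y\otimes(I_{v_\omega(y)})_s$ for at least a $2^{-d}$ fraction of $y$.

Fix such a $y$, and reveal $x_1,\dots,x_u$ in turn. Suppose that $A$ is nonzero on $e_y\otimes\mathfrak a_s$, where $\mathfrak a=I_vI_{v+x_1}\cdots I_{v+x_{i-1}}$. By \eqref{eq:ring}, there is $f\in\mathfrak a_{s-1}$ for which $\lambda\mapsto A(e_y\otimes f\lambda)$ is a nonzero functional on $P\otimes\F$. The vector $x_i$ is uniform over at least half of $\F_Q^d$. By Lemma~\ref{lem:base}(c), this functional is nonzero on $J_{v+x_i}$ with probability at least $1-1/(2\nu)$. So $A$ is nonzero on \eqref{eq:piece} with probability at least $(1-1/(2\nu))^{\nu d}\ge2^{-d}$.

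(b) Let $w=\pi(\omega)$, and let $y'=y+\psi x_i$ with $\psi\in\K$. Every label $\omega'$ in the cell has $v_{\omega'}(y)=Gw$ and $\Tr(\omega'\psi)\in\F_2$. By \eqref{eq:shift},
\[ v_{\omega'}(y')\in\{Gw,\ Gw+x_i\}=\{v_\omega(y'),\ v_\omega(y')+x_i\}. \]
Hence the space \eqref{eq:piece} at $y'$ lies in every such $V_{\omega'}$, and so it lies in $V^w$.
\end{proof}

\begin{lemma}\label{lem:popular}
There is $L_1=L_1(\nu,d)$ with the following property. Let $\Lambda$ be a set of at least $L_1$ messages with the same label. Call a head \emph{heavy} if more than $|\Lambda|/M$ members of $\Lambda$ have it. Then the expected fraction of $\Lambda$ with a heavy head is at most $2/d$.
\end{lemma}

\begin{proof}
Call a member of $\Lambda$ \emph{popular} if its head is heavy for at least a $1/d$ fraction of $\zeta$. It suffices to bound the number of popular messages in terms of $\nu$ and $d$, and to let $L_1$ be $d$ times this bound.

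Fix a basis $\bx$. It identifies $\F^d$ with $\K^u$, and the axis-parallel lines are the sets $y+\K x_i$. For each such line, perform the following experiment. Choose a uniform point $y$ on it, and draw $(G,\zeta)$ conditioned on $G\zeta=y$. There are fewer than $M$ heavy heads, and by Lemma~\ref{lem:lines}(b) each produces one function on the line. List the functions that are produced with probability at least $1/(4d)$. There are at most $4dM$ of them.

Let $(\omega,a)$ be popular. Call $y$ good if, conditioned on $G\zeta=y$, the head of $(\omega,a)$ is heavy with probability at least $1/(2d)$. Since $Q^{d-m}\le8^{-d}$, Lemma~\ref{lem:sampler} shows that all but a $4d\,8^{-d}$ fraction of $y$ are good. If at least half of the points of a line are good, then the restriction of $F_a^\bx$ to that line is listed. So in each direction it is listed on all but a $\delta=8d\,8^{-d}$ fraction of the lines.

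For large $d$ we have $12u\delta\le4^{-d}/2$. Among the functions $F_a^\bx$ of popular messages, take a maximal subfamily with pairwise relative distances at least $4^{-d}/2$. By Lemma~\ref{lem:product}, its size is bounded in terms of $\nu$ and $d$. Assign to each popular message a member of this subfamily at distance less than $4^{-d}/2$ from its own function.

If two popular messages receive the same assignment for every basis, then their functions are at distance less than $4^{-d}$ for every basis. By Lemma~\ref{lem:lines}(a), the messages are equal. The number of bases depends only on $\nu$ and $d$, so the number of popular messages is bounded as required.
\end{proof}

\paragraph{General sets.}
Let $L_0=d^2L_1M$ and $|\Lambda|\ge L_0$. For each label that occurs at least $L_1$ times in $\Lambda$, let the messages with that label form one part. Divide the remaining messages into at most $L_1$ further parts, each with distinct labels. Discard those further parts that have fewer than $M$ members. This loses at most $L_1M\le|\Lambda|/d$ messages.

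Apply Lemma~\ref{lem:popular} to the parts of the first kind, and Lemma~\ref{lem:tail} to the parts of the second kind. Each part $\Lambda_i$ then has a subset of expected size $(1-o(1))|\Lambda_i|$ on which $h$ takes no value more than $|\Lambda_i|/M$ times. On the union of these subsets, $h$ takes no value more than $|\Lambda|/M$ times. Thus $\Lambda$ is $o(1)$-spread, and the proof of Theorem~\ref{thm:schemes} is complete. \qed

\section{Conclusion and future work}\label{sec:conclusion}

For general codes, constant positive error and large $N$, the number of coordinates needed to preserve extraction or lossless expansion is $q^{1+o(1)}\log N$ in the worst case. For list recovery with bounded output lists it is $\ell^{1+o(1)}\log N$. Random sampling attains these bounds, and in the worst case no other choice of coordinates improves the exponent. Any better puncturing theorem must use more than the pseudorandom property being preserved.

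The most natural additional hypotheses are linearity and distance. We do not know whether a linear code can behave like our examples, or whether the factor $\sqrt\ell$ of~\cite{LP20} is necessary for nonlinear codes of large distance. The zero-error case also remains open.

Two further questions concern the range of parameters. The lists that we exhibit in Theorem~\ref{thm:unbounded} have size a small power of the block length. Can they be made superpolynomial, or does allowing polynomial lists restore a near-optimal rate? Finally, is there a strong extractor with $q$ superpolynomial in $\log N$ that has no good restriction to $\mathrm{polylog}\,N$ seeds?

\begin{thebibliography}{DKSS13}

\bibitem[CZ18]{CZ18}
X.~Chen and D.~Zuckerman.
\newblock Existence of simple extractors.
\newblock {\em Electronic Colloquium on Computational Complexity}, TR18-116, 2018.

\bibitem[DKSS13]{DKSS13}
Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan.
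\newblock Extensions to the method of multiplicities, with applications to Kakeya sets and mergers.
\newblock {\em SIAM Journal on Computing}, 42(6), 2013.

\bibitem[FKS22]{FKS22}
A.~Ferber, M.~Kwan, and L.~Sauermann.
\newblock List-decodability with large radius for Reed--Solomon codes.
\newblock {\em IEEE Transactions on Information Theory}, 2022. arXiv:2012.10584.

\bibitem[GGR11]{GGR11}
P.~Gopalan, V.~Guruswami, and P.~Raghavendra.
\newblock List decoding tensor products and interleaved codes.
\newblock {\em SIAM Journal on Computing}, 40(5), 2011.

\bibitem[GKST06]{GKST06}
O.~Goldreich, H.~Karloff, L.~Schulman, and L.~Trevisan.
\newblock Lower bounds for linear locally decodable codes and private information retrieval.
\newblock {\em Computational Complexity}, 15(3), 2006.

\bibitem[GM22]{GM22}
V.~Guruswami and J.~Mosheiff.
\newblock Punctured low-bias codes behave like random linear codes.
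\newblock In {\em FOCS}, 2022. arXiv:2109.11725.

\bibitem[GR06]{GR06}
V.~Guruswami and A.~Rudra.
\newblock Limits to list decoding Reed--Solomon codes.
\newblock {\em IEEE Transactions on Information Theory}, 52(8):3642--3649, 2006.

\bibitem[KSY14]{KSY14}
S.~Kopparty, S.~Saraf, and S.~Yekhanin.
\newblock High-rate codes with sublinear-time decoding.
\newblock {\em Journal of the ACM}, 61(5), 2014.

\bibitem[LP20]{LP20}
B.~Lund and A.~Potukuchi.
\newblock On the list recoverability of randomly punctured codes.
\newblock In {\em APPROX/RANDOM}, 2020. arXiv:2005.02478.

\bibitem[Mau16]{Mau16}
A.~Maurer.
\newblock A vector-contraction inequality for Rademacher complexities.
\newblock In {\em Algorithmic Learning Theory}, 2016. arXiv:1605.00251.

\bibitem[NS94]{NS94}
M.~Naor and A.~Shamir.
\newblock Visual cryptography.
\newblock In {\em EUROCRYPT}, 1994.

\bibitem[RT00]{RT00}
J.~Radhakrishnan and A.~Ta-Shma.
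\newblock Bounds for dispersers, extractors, and depth-two superconcentrators.
\newblock {\em SIAM Journal on Discrete Mathematics}, 13(1), 2000.

\bibitem[RW14]{RW14}
A.~Rudra and M.~Wootters.
\newblock Every list-decodable code for high noise has abundant near-optimal rate puncturings.
\newblock In {\em STOC}, pages 764--773, 2014. arXiv:1310.1891.

\bibitem[Vad12]{Vad12}
S.~Vadhan.
\newblock Pseudorandomness.
\newblock {\em Foundations and Trends in Theoretical Computer Science}, 7(1--3):1--336, 2012.

\bibitem[Woo13]{Woo13}
M.~Wootters.
\newblock On the list decodability of random linear codes with large error rates.
\newblock In {\em STOC}, pages 853--860, 2013.

\bibitem[WY07]{WY07}
D.~Woodruff and S.~Yekhanin.
\newblock A geometric approach to information-theoretic private information retrieval.
\newblock {\em SIAM Journal on Computing}, 37(4), 2007.

\end{thebibliography}

\appendix

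\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Let $\xi_j$ and $\xi_{j,\alpha}$ be independent uniform signs. Maurer's inequality~\cite{Mau16} states that if $F$ is $\lambda$-Lipschitz, and $\mathbf p_j(\Lambda)$ are vectors indexed by $j$ and by a parameter $\Lambda$ from a finite set, then
\[ \EE\max_\Lambda\sum_j\xi_jF(\mathbf p_j(\Lambda))\le\sqrt2\,\lambda\,\EE\max_\Lambda\sum_{j,\alpha}\xi_{j,\alpha}\,\mathbf p_j(\Lambda)_\alpha. \]
Condition on the sample and take $\mathbf p_j(\Lambda)=h_j[\Lambda]$. The sum on the right is then the average over $x\in\Lambda$ of $\sum_j\xi_{j,h_j(x)}$, which for each $x$ is a sum of $n$ independent signs. So the expected maximum on the right is at most $\sqrt{2n\ln N}$. By symmetrization,
\[ \EE\max_\Lambda\Bigl(\frac1n\sum_jF(h_j[\Lambda])-\EE F(h[\Lambda])\Bigr)\le\frac2n\cdot\sqrt2\,\lambda\sqrt{2n\ln N}=4\lambda\sqrt{\frac{\ln N}n}. \]
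Changing one $h_j$ changes the maximum by at most $1/n$. McDiarmid's inequality completes the proof. \qed

\section{Proofs of the sampling lemmas}\label{app:sampling}

\begin{proof}[Proof of Lemma \ref{lem:sampler}]
The point $G\zeta$ is uniform in $\F^d$. Define $(Sf)(\zeta)=\EE_Gf(G\zeta)$ for functions $f$ on $\F^d$. The adjoint of $S$ is conditional expectation given $G\zeta=y$. The operator $S$ fixes constants, and it sends the additive character indexed by $\xi\in\F^d\setminus\{0\}$ to the average of the nontrivial characters indexed by $G^\top\xi$. The Gram matrix of these images has entries $\PR{G^\top\xi=G'^\top\xi'}$, where $G'$ is an independent copy of $G$.

Since $G'^\top$ is injective, the sum of row $\xi$ is $\PR{G^\top\xi\in G'^\top\F^d}$. Fix $G$, and expand the nonzero vector $G^\top\xi$ in an $\F_Q$-basis of $\F$. For the event to occur, a fixed nonzero component in $\F_Q^m$ must lie in the row space of $G'$. This has probability at most $Q^{d-m}$. Hence $S$ and its adjoint have squared norm at most $Q^{d-m}$ on functions of mean zero. The conditional probability in the lemma therefore has mean $\alpha$ and variance at most $Q^{d-m}\alpha$. Now apply Chebyshev's inequality.
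\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
For each $i$, independently choose a multiset $Y_i$ of $n_0$ independent uniform points of $X_i$. Let $\mathrm{dist}_i$ denote relative Hamming distance on
\[ X^{(i)}=Y_1\times\dots\times Y_i\times X_{i+1}\times\dots\times X_u. \]
Let $\mathcal L_i$ be the multiset of lines of $X^{(i-1)}$ in direction $i$. Let $e_i(f)$ be the fraction of $\mathcal L_i$ on which the restriction of $f$ is not listed. Then $\EE e_i(f)\le\delta$.

For a line in $\mathcal L_i$, consider the largest error made in estimating the distance between two listed functions from the points of $Y_i$. Let $z_i$ be the average of this error over $\mathcal L_i$. The multiset $Y_i$ is independent of $\mathcal L_i$. By Hoeffding's inequality and a union bound, we may choose $n_0=n_0(K,\delta)$ so that $\EE z_i\le\delta$. For all $f,g\in\mathcal F$,
\[ \mathrm{dist}_{i-1}(f,g)\le\mathrm{dist}_i(f,g)+z_i+e_i(f)+e_i(g). \]

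The \emph{signature} of $f$ records, for each of the $n_0^{u-1}$ lines in $\mathcal L_u$, which listed function is the restriction of $f$, or that none is. If $f$ and $g$ have the same signature, then $\mathrm{dist}_u(f,g)\le e_u(f)$. Summing the inequalities above gives
\[ \mathrm{dist}_0(f,g)\le c(f)+c(g),\qquad\text{where }c(f)=\sum_{i=1}^u\bigl(z_i+2e_i(f)\bigr). \]
We have $\EE c(f)\le3u\delta$. By Markov's inequality, for some choice of the $Y_i$ at least half of the members of $\mathcal F$ satisfy $c(f)<6u\delta$. These members have distinct signatures, and so $|\mathcal F|\le2(K+1)^{n_0^{u-1}}$.
\end{proof}

\end{document}
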